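# SHORT PROOFS FOR BLOCK-DIAGONAL PARTITION OF ORDERED DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ordered data can be clustered by cutting an affinity matrix into consecutive diagonal blocks. The paper *Block-Diagonal Structure Learning for Subspace Clustering* proposes two objectives for this task, one for non-uniform and one for uniform cluster densities. Its main result is that, in expectation, the best position for a cut is a true block boundary. Its proofs differentiate rational functions and locate roots of quadratics case by case. We replace each proof by one observation. For the non-uniform objective, the linear terms cancel on every block and leave $\alpha/t+\beta/(N-t)$ plus a constant. For the uniform objective, a cut that splits a block is improved by giving the block to the side with fewer points from other blocks, which needs neither calculus nor convexity. Global optimality follows, together with exact recovery from the expected matrix after one pass of the algorithm.

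## 1 INTRODUCTION

Subspace clustering groups high-dimensional samples according to the low-dimensional subspaces that contain them. A common approach builds an affinity matrix that is ideally block diagonal and then applies spectral clustering (Lu et al., 2018). When clusters occupy consecutive positions, as the scenes of a video do, the second stage only has to place the boundaries. The work Anonymous (n.d.), called *the BDSL paper* below, does so by maximizing a non-uniform or a uniform block average cut (NUBAcut or UBAcut). Its guarantee rests on its Theorems 3.1 and 3.2, one for each objective. We reprove both under the same numbers.

The principle that a best cut avoids the interior of a homogeneous run is old. The work Venkatraman (1992) establishes it for the noiseless CUSUM statistic. The works Kovács et al. (2020) and Londschien et al. (2023) show that several expected gain curves are convex between change points. For decision trees, Fayyad & Irani (1992) and Breiman (1996) use convexity in the same way, and Elomaa & Rousu (2000) also treat some non-convex criteria. The work Zhao (2024) announces guarantees for a related split-and-refine algorithm. We have not seen its proofs and do not compare with them.

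Piecewise convexity is the simplest earlier argument we know. By itself it does not give the explicit turning point in Theorem 3.1, and it is false for UBAcut (Section 4.1). For UBAcut we borrow an idea from cluster editing: separated twin vertices should be reunited in the cheaper cluster, as in the critical clique lemma of Guo (2009). No result from these works is assumed.

**Definition 1.1 (Block Model).** Let $0=c_0<c_1<\dots<c_K=N$ be integers. The $k$-th *block* is $(c_{k-1},c_k]$, with size $n_k=c_k-c_{k-1}$ and density $\mu_k>0$. A random $N\times N$ matrix $\mathbf W$ follows the block model if $\mathbb E w_{ij}=\mu_k$ when $i$ and $j$ both lie in block $k$, and $\mathbb E w_{ij}=0$ otherwise. The elements of $\mathcal C=\{c_1,\dots,c_{K-1}\}$ are the *true boundaries*.

This includes the Gaussian model of the BDSL paper, where positivity of the densities is implicit. As in that paper, the theorems concern expected objectives. We make three contributions.

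1) We derive all parts of Theorem 3.1 from one identity, valid on every block.

2) We prove Theorem 3.2 by one exchange. The proof allows any number of fixed cuts and shows that *every* maximizer is a true boundary.

3) We deduce global optimality for both objectives at once, and show that one pass of the algorithm suffices on the expected matrix.

## 2 REVIEW OF BLOCK AVERAGE CUTS

A set of *cuts* $\mathcal T\subseteq\{1,\dots,N-1\}$ divides $(0,N]$ into *segments*. The expected total weight inside a segment $(u,v]$ is

$$S(u,v)=\mathbb E\sum_{u<i,j\le v}w_{ij}=\sum_{k=1}^K\mu_k\,\big|(u,v]\cap(c_{k-1},c_k]\big|^2, \tag{1}$$

where $|\cdot|$ denotes length. The last expression also defines $S$ for real $u<v$. The expected NUBAcut and UBAcut objectives are, respectively,

$$G(\mathcal T)=\sum_{(u,v]}\frac{S(u,v)}{v-u},\qquad H(\mathcal T)=\frac{\sum_{(u,v]}S(u,v)}{\sum_{(u,v]}(v-u)^2}, \tag{2}$$

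with sums over the segments of $\mathcal T$. Both are to be maximized over sets of $K-1$ cuts.

Up to sign, scale and an additive constant, NUBAcut has the form of the kernel change-point criterion (Harchaoui & Cappé, 2007; Garreau & Arlot, 2018). UBAcut is a micro-averaged objective, a type studied by Ikami et al. (2018).

## 3 RECOVERING THE BLOCK-DIAGONAL STRUCTURE

Throughout, a new cut in a segment $(u,v]$ ranges over $u<t<v$, as in the appendix of the BDSL paper.

### 3.1 Non-uniform Densities

The value of a single cut at $0<t<N$ is

$$F(t)=\frac{S(0,t)}{t}+\frac{S(t,N)}{N-t}.$$

For each block we use the same two constants as the BDSL paper:

$$\alpha_k=\mu_kc_{k-1}^2+\sum_{j<k}\mu_jn_j^2,\qquad \beta_k=\mu_k(N-c_k)^2+\sum_{j>k}\mu_jn_j^2 .$$

For $K\ge2$ they are not both zero, and we put $\hat t_k=N\sqrt{\alpha_k}/(\sqrt{\alpha_k}+\sqrt{\beta_k})$.

**Theorem 3.1.** *In the block model the following hold.*

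1) *If $K=1$, then $F$ is constant and equal to $N\mu_1$.*

2) *If $K\ge2$, then $F$ is strictly increasing on $(0,c_1]$ and strictly decreasing on $[c_{K-1},N)$.*

3) *If $2\le k\le K-1$, then on $[c_{k-1},c_k]$ the function $F$ is strictly decreasing for $t\le\hat t_k$ and strictly increasing for $t\ge\hat t_k$.*

*In particular, for $K\ge2$ every maximizer of $F$ is a true boundary.*

*Proof.* See Appendix A. □

The BDSL paper gives the turning point as one of $(N\alpha_k\pm N\sqrt{\alpha_k\beta_k})/(\alpha_k-\beta_k)$. Our $\hat t_k$ is the value with the minus sign, written so that it also covers $\alpha_k=\beta_k$. Part 3 corrects a shifted block index in the original statement. It also allows $\hat t_k$ to fall outside the block, which does happen (Section 4.1).

**Corollary 3.1.1.** *Let $(u,v]$ be a segment of a set of cuts $\mathcal U$.*

1) *If $(u,v)$ contains no true boundary, then $G(\mathcal U\cup\{t\})=G(\mathcal U)$ for all $u<t<v$.*

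2) *Otherwise, every maximizer of $G(\mathcal U\cup\{t\})$ over $u<t<v$ is a true boundary.*

*Proof.* Only the contribution of $(u,v]$ changes. The submatrix indexed by $(u,v]$ follows the block model, so Theorem 3.1 applies to it. In the first case the segment lies in one block $k$ and contributes $(v-u)\mu_k$ with or without the cut. □

### 3.2 Uniform Density

Whenever $H$ is considered, we assume $\mu_1=\dots=\mu_K=\mu$, as the BDSL paper does. Consider the ordered pairs $(i,j)$ lying in a common segment, including those with $i=j$. Let $P>0$ count the pairs from the same block and $D$ those from different blocks. The numerator of $H$ in (2) is $\mu P$ and its denominator is $P+D$, so

$$H=\frac{\mu}{1+D/P}. \tag{3}$$

Thus $H/\mu$ is the pair-counting index of Wallace (1983), and raising $H$ means lowering $D/P$.

**Theorem 3.2.** *Let $\mathcal U$ be any set of cuts, and let $(u,v]$ be a segment of $\mathcal U$ such that $(u,v)$ contains a true boundary. Then every maximizer of $H(\mathcal U\cup\{t\})$ over $u<t<v$ is a true boundary.*

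*Proof.* See Appendix B. □

The original theorem takes $|\mathcal U|=K-2$ and asserts that some maximizer is a true boundary.

Now let $J$ be either $G$ or $H$. Call a set $\mathcal T$ of $K-1$ cuts *stable* if no relocation of a single cut to a vacant position increases $J$. This is the condition in Corollaries 3.1.2 and 3.2.1 of the BDSL paper, which express it by choosing the best segment and then the best position in it. Algorithm 1 restates that paper's algorithm, with its final "argmin" read as the intended "argmax".

> **Algorithm 1** One pass of cut relocation.
>
> **Input:** the objective $J$ and distinct cuts $t_1,\dots,t_{K-1}$.
>
> **For** $m=1,\dots,K-1$: put $\mathcal U=\{t_k:k\ne m\}$, and replace $t_m$ by any cut $t\notin\mathcal U$ maximizing $J(\mathcal U\cup\{t\})$.
>
> **Output:** $\{t_1,\dots,t_{K-1}\}$.

**Corollary 3.2.1.** *Let $K\ge2$. Among sets of $K-1$ cuts, $\mathcal C$ is the only stable set and the only maximizer of $J$. Algorithm 1 outputs $\mathcal C$ from every initial set.*

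*Proof.* We claim that, for any set $\mathcal U$ of $K-2$ cuts, every best additional cut is a true boundary.

Some true boundary $c$ is missing from $\mathcal U$. Let $(u,v]$ be the segment containing it. By (1), $S(u,v)=S(u,c)+S(c,v)$, with both terms positive. Cutting at $c$ therefore keeps all the weight in (2) and divides it by smaller denominators, so it strictly increases $J$.

A cut in a segment contained in one block does not increase $J$. It leaves $G$ unchanged, and in (3) it lowers $P$ and leaves $D$ unchanged. So a best cut lies in a segment with a true boundary in its interior. Corollary 3.1.1 or Theorem 3.2 now gives the claim.

By the claim, every cut of a stable set is a true boundary, so the set is $\mathcal C$. A maximizer of $J$ exists and is stable, so it equals $\mathcal C$. Finally, step $m$ of Algorithm 1 puts $t_m$ on a true boundary and keeps the cuts distinct. After $K-1$ steps they form $\mathcal C$. □

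## 4 EXAMPLES AND COMPARISON

### 4.1 Synthetic Examples

These exact computations are not used in the proofs.

1) *The turning point can leave its block.* Take block sizes $(2,2,2)$ and densities $(17,1,1)$. Then $\alpha_2=72$, $\beta_2=8$ and $\hat t_2=9/2>c_2$. Accordingly, $F$ decreases across the whole middle block: $F(2)=36$, $F(3)=74/3$ and $F(4)=20$.

2) *The exchange.* Take sizes $(1,2,3)$, $\mu=1$ and $\mathcal U=\{5\}$. A cut at $2$ splits the middle block and gives $(P,D)=(8,6)$. Moving it to $3$ gives $(P,D)=(10,4)$, so $H$ rises from $4/7$ to $5/7$.

3) *UBAcut is not piecewise convex.* Take sizes $(9,1)$ and $\mu=1$. A single cut at $7$, $8$ or $9$ gives $H=27/29$, $33/34$ or $1$. The middle value exceeds $28/29$, the average of the other two.

### 4.2 Comparison with Earlier Arguments

For Theorem 3.1, the BDSL paper makes separate computations for a single block, an end block and an inner block. It then locates the roots of a quadratic according to the sign of $\alpha_k-\beta_k$. A general convexity argument avoids the roots, but needs further steps for strictness, the end blocks and the turning point. Identity (4) below gives all of these together.

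For Theorem 3.2, the BDSL paper differentiates four rational functions. In three of these cases it relies on inequalities for roots of quadratics, which it states without proof. One could instead prove quasiconvexity on each block and then rule out the two ends of the segment. The exchange needs neither step, because it names a better true boundary directly.

## 5 CONCLUSIONS

The guarantees for the two block average cuts follow from one cancellation and one exchange. On the expected matrix, each relocation lands on a true boundary, so one pass recovers the partition. The BDSL paper also remarks, without a formal statement, that recovery from a noisy matrix occurs with high probability. We make no claim about that question.

## REFERENCES

Anonymous. Block-diagonal structure learning for subspace clustering. Manuscript under double-blind review, n.d.

Leo Breiman. Technical note: Some properties of splitting criteria. *Machine Learning*, 24:41–47, 1996.

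Tapio Elomaa and Juho Rousu. Generalizing boundary points. In *Proceedings of the Seventeenth National Conference on Artificial Intelligence (AAAI)*, 2000.

Usama M. Fayyad and Keki B. Irani. On the handling of continuous-valued attributes in decision tree generation. *Machine Learning*, 8:87–102, 1992.

Damien Garreau and Sylvain Arlot. Consistent change-point detection with kernels. *Electronic Journal of Statistics*, 12(2), 2018. arXiv:1612.04740.

Jiong Guo. A more effective linear kernelization for cluster editing. *Theoretical Computer Science*, 410:718–726, 2009.

Zaïd Harchaoui and Olivier Cappé. Retrospective multiple change-point estimation with kernels. In *IEEE Workshop on Statistical Signal Processing*, 2007.

Daiki Ikami, Toshihiko Yamasaki, and Kiyoharu Aizawa. Local and global optimization techniques in graph-based clustering. In *IEEE Conference on Computer Vision and Pattern Recognition*, pp. 3456–3464, 2018.

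Solt Kovács, Housen Li, Lorenz Haubner, Axel Munk, and Peter Bühlmann. Optimistic search: Change point estimation for large-scale data via adaptive logarithmic queries. arXiv:2010.10194, 2020.

Malte Londschien, Peter Bühlmann, and Solt Kovács. Random forests for change point detection. *Journal of Machine Learning Research*, 24, 2023. arXiv:2205.04997.

Canyi Lu, Jiashi Feng, Zhouchen Lin, Tao Mei, and Shuicheng Yan. Subspace clustering by block diagonal representation. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 41(2):487–501, 2018.

E. S. Venkatraman. *Consistency Results in Multiple Change-Point Problems*. PhD thesis, Stanford University, 1992.

David L. Wallace. Comment on "A method for comparing two hierarchical clusterings". *Journal of the American Statistical Association*, 78:569–576, 1983.

Weibing Zhao. Block-diagonal guided DBSCAN clustering. arXiv:2404.01341, 2024.

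## APPENDIX

### A Proof of Theorem 3.1

Let $c_{k-1}\le t\le c_k$ and $0<t<N$. By (1),

$$\frac{S(0,t)}{t}=\frac{\sum_{j<k}\mu_jn_j^2+\mu_k(t-c_{k-1})^2}{t}=\frac{\alpha_k}{t}+\mu_k(t-2c_{k-1}).$$

Reversing the order of the samples gives

$$\frac{S(t,N)}{N-t}=\frac{\beta_k}{N-t}+\mu_k\big((N-t)-2(N-c_k)\big).$$

The terms linear in $t$ cancel in the sum:

$$F(t)=\frac{\alpha_k}{t}+\frac{\beta_k}{N-t}+\mu_k(2n_k-N). \tag{4}$$

If $K=1$, then $\alpha_1=\beta_1=0$ and $n_1=N$, which gives part 1.

If $K\ge2$, then inside block $k$ the derivative $F'(t)=\beta_k/(N-t)^2-\alpha_k/t^2$ has the sign of

$$t\sqrt{\beta_k}-(N-t)\sqrt{\alpha_k}=\big(\sqrt{\alpha_k}+\sqrt{\beta_k}\big)\,(t-\hat t_k).$$

This gives part 3. It also gives part 2, since $\alpha_1=\beta_K=0$ makes $\hat t_1=0$ and $\hat t_K=N$.

Finally, any $t\notin\mathcal C$ is strictly improved by moving it away from $\hat t_k$ to the end of its block. In the first block this move is to the right and in the last block it is to the left, so it always ends at a true boundary. □

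### B Proof of Theorem 3.2

Let $t\in(u,v)$ be a cut that is not a true boundary. It splits some block. Let $(p,q]$ be the part of that block inside $(u,v]$, and name the four lengths as shown:

$$u\ \underbrace{\qquad\quad}_{a}\ p\ \underbrace{\qquad\quad}_{x}\ t\ \underbrace{\qquad\quad}_{y}\ q\ \underbrace{\qquad\quad}_{b}\ v$$

Here $x,y>0$ and $a,b\ge0$. Also $a+b>0$, because $(u,v)$ contains a true boundary. By symmetry assume $a\le b$. Then $b>0$, so $q$ is a true boundary in $(u,v)$. Before any move, $D\ge2yb>0$.

Move the cut from $t$ to $q$. Only the $y$ points of $(t,q]$ change segment. Each gains $x$ companions from its own block and loses none, and each trades $b$ companions from other blocks for $a$. The new counts are

$$P'=P+2xy>P,\qquad D'=D-2y(b-a)\le D.$$

Since $D>0$, we have $D'/P'<D/P$. By (3), $H(\mathcal U\cup\{q\})>H(\mathcal U\cup\{t\})$, so $t$ is not a maximizer. □
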